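# Slow motion at the edge: a continuously varying exponent for equilibrium Monte Carlo in the symmetric binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbier proposed to explore connected solutions of the symmetric binary perceptron with a Monte Carlo algorithm whose weight vanishes linearly at the constraint walls. We study the speed of this algorithm for Gaussian patterns, an equilibrium start, and constraint densities below an explicit second-moment bound. The speed is governed by an explicit number $\theta>0$, proportional to the density. With $N$ spins, decorrelation requires at least order $N^{1+\theta}$ steps at every such density. No proposal chosen independently of the patterns and the state does better. For $\theta<1$ the exponent is exact on all polynomial scales below $N$: for each $s\in(0,1)$, the chain reaches Hamming distance $N^s$ after $N^{s+\theta+o(1)}$ steps. For $\theta>1$ the chain is frozen: at any given time up to $e^{cN}$, it is at its starting point with high probability. Both regimes occur when the threshold $\kappa$ is small. We do not give an upper bound on the time needed to reach distances of order $N$.

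## 1 Introduction

A local algorithm needs paths of solutions, and it must also be able to move along them at a useful speed. A bias that favours well-connected solutions can help with the first requirement and harm the second. Simulations have difficulty detecting this, because at accessible sizes a polynomial slowdown resembles the approach to a transition.

The symmetric binary perceptron (SBP) [4] is a natural place to examine the question. Its typical solutions are isolated [5, 6]; see [8] for recent work on this phenomenon. At low density it nevertheless has a cluster of maximal diameter that an efficient algorithm can reach [7]. The reach of Lipschitz algorithms in perceptron models has also been characterized [11]. None of these results gives the speed of a Markov chain moving among solutions.

Building on [3], Barbier [1] introduced an ensemble of chains of solutions, developed further in [2]. At the ends of a long chain, which form the *edge* of the cluster, each constraint acquires an effective weight that vanishes linearly at the wall. Barbier ran the Metropolis algorithm with such a weight and reported decorrelation until roughly a predicted instability of the cluster. He also saw strong finite-size effects, which he traced to a divergent mean cost per flip, and he located a frozen phase numerically by a Franz–Parisi computation. Related replica computations indicate that weights vanishing fast enough at the wall remove freezing [9, 10].

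In this paper we determine how far this algorithm can be pushed in equilibrium, at densities where the second moment method applies. It never decorrelates in linear time: it loses at least a factor $N^\theta$. For the exact edge weight of [1], $\theta$ is one quarter of the density times the eigenvalue that defines the cluster. We prove that the exponent is sharp up to distance $N^{1-o(1)}$ whenever $\theta<1$, and that the chain freezes when $\theta>1$. We know of no earlier determination of this exponent, rigorous or heuristic.

Sharpness is the main difficulty, since a chain that accepts few flips might spend them undoing earlier ones. We exclude this by an induction over scales. One ingredient is the truncated second moment used for Gaussian multiplicative chaos [12, 13]. Continuously varying exponents are known in the physics of a particle in a log-correlated potential [14]. Here the logarithmic correlations are generated by the motion of the spins themselves.

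Sec. 2 defines the model and states the theorem. Sec. 3 proves the slowdown and the freezing. Sec. 4 proves sharpness, and Sec. 5 returns to the simulations. The longer computations are in the appendices.

## 2 Definitions and a first look at the boundary layer

### 2.1 The model

Fix $\alpha,\kappa>0$ and let $M=\lfloor\alpha N\rfloor$. The patterns $\xi^1,\dots,\xi^M$ are independent standard Gaussian vectors in $\mathbb R^N$, and they form the rows of a matrix $\xi$. A configuration $x\in\{\pm1\}^N$ has margins $w^\mu=\xi^\mu\cdot x/\sqrt N$. It is a solution if $|w^\mu|\le\kappa$ for all $\mu$.

We write $\varphi$ for the standard Gaussian density and $d_H$ for Hamming distance. Constants $c,C$ depend only on $\alpha$, $\kappa$ and the weight $G$ below. The notations $O_P$ and $o_P$ refer to bounds in probability.

### 2.2 The edge measure and its dynamics

An *edge weight* is an even function $G$, nonincreasing in $|w|$ and zero outside $[-\kappa,\kappa]$. On $[-\kappa,\kappa]$ it has the form $(\kappa^2-w^2)H(w)$, with $H$ smooth and positive. We normalize $\int G\varphi=1$ and set

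$$
\pi(x)=\frac{1}{2^N\mathcal Z}\prod_{\mu=1}^M G(w^\mu),
\qquad
\theta=\frac\alpha2\,\varphi(\kappa)\,|G'(\kappa)|. \tag{1}
$$

Here $\mathcal Z$ is the normalization, which has mean one, and $G'(\kappa)$ is the derivative from the left.

Both main weights of [1] belong to this class.

- The exact edge weight is the positive solution of $G''-wG'=-\tilde\lambda G$ with $G(\pm\kappa)=0$. Integrating $(\varphi G')'=-\tilde\lambda\varphi G$ gives $\theta=\alpha\tilde\lambda/4$.
- The simulations use $G\propto1-w^2/\kappa^2$. At $\kappa=1$ the two weights coincide, and $\theta=\alpha/2$.

For standard Gaussians $Z,Z_q$ with correlation $q$, define

$$
\Gamma(q)=E[G(Z)G(Z_q)],\qquad
\mathcal I(q)=\sum_{\pm}\frac{1\pm q}{2}\log(1\pm q),\qquad
\alpha_2=\inf_{0<q\le1}\frac{\mathcal I(q)}{\log\Gamma(q)}.
$$

The Hermite expansion gives $1\le\Gamma(q)\le1+\chi q^2$, where $\chi=\operatorname{Var}G(Z)$. Since $\mathcal I(q)\ge q^2/2$, we have $\alpha_2\ge1/(2\chi)$. For the weights above this bound exceeds $0.71$ at $\kappa=1$.

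Both weights are concave on their support. This gives $\alpha_2\ge\kappa\varphi(\kappa)/2$ and $\theta\ge\alpha e^{-\kappa^2/2}/(4\kappa^2)$. For small $\kappa$, the line $\theta=1$ therefore lies inside the region $\alpha<\alpha_2$.

The *Metropolis chain* proposes to flip a uniformly chosen spin, and accepts the move $x\to y$ with probability $\min(1,\pi(y)/\pi(x))$. More generally, a *blind chain* proposes to flip sets of spins drawn independently of the patterns and of the state. It may use any acceptance rule that satisfies detailed balance for each proposed set.

**Theorem.** *Let $G$ be an edge weight, let $0<\alpha<\alpha_2$, and draw $X_0$ from $\pi$. Probabilities refer to the patterns and the chain together.*

*(a) For every blind chain and every sequence $t=t_N$,*

$$1-|X_0\cdot X_t|/N=O_P\big(t/N^{1+\theta}\big).$$

*(b) If $\theta<1$, then for every fixed $s\in(0,1)$ the Metropolis chain satisfies*

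$$d_H\big(X_0,X_{\lceil N^{s+\theta}\rceil}\big)=N^{s+o_P(1)}.$$

*It first reaches distance $N^s$ at time $N^{s+\theta+o_P(1)}$.*

*(c) If $\theta>1$, there is $c>0$ such that, for every sequence $t\le e^{cN}$, the Metropolis chain satisfies $X_t=X_0$ with probability tending to one.*

### 2.3 Where the exponent comes from

We measure margins in units of one flip. With $\xi_i$ the $i$-th column of $\xi$, put

$$
W=\tfrac12\xi x,\qquad h=\tfrac12\kappa\sqrt N,\qquad d_\mu=h-|W^\mu|,\qquad z_i=-x_i\xi_i.
$$

Flipping spin $i$ sends $W$ to $W+z_i$, and $\sum_i z_i=-2W$. The *boundary layer* of width $a$ is $\mathcal B_a(x)=\{\mu:d_\mu\le a\}$.

The following picture is only a guide to the proofs. About $8\theta a^2$ constraints lie in $\mathcal B_a$, and a flip changes the log-weight of constraint $\mu$ by about $1/d_\mu$. Every dyadic shell of the layer therefore contributes equally. The total change is roughly Gaussian, with mean $-4\theta\log N$ and variance $8\theta\log N$, so a fraction $N^{-\theta}$ of proposals is accepted.

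After $n$ accepted flips, the shells below $\sqrt n$ have been renewed. A spin flipped at the start is still favoured by the outer shells, so its acceptance probability is now $n^{-\theta}$. It has flipped back with probability about $(n/N)^{1-\theta}$, which is small exactly when $\theta<1$.

## 3 Slowing down and freezing

### 3.1 From the true ensemble to the planted one

The *planted law* $\mathbb P$ is obtained by weighting the true law by $\mathcal Z$ [17, 5, 6]. Under it, $x$ is uniform and the margins are independent with density $G\varphi$. Given $x$ and $W$, the vectors $z_i$ are independent standard Gaussians conditioned on their sum. Given the patterns, $x$ still has law $\pi$.

**Lemma 1** (App. A). *If $\alpha<\alpha_2$, then under the true law $\mathcal Z$ has bounded second moment and $1/\mathcal Z=O_P(1)$.*

An event whose planted probability tends to zero therefore has true probability tending to zero. We work under $\mathbb P$ from now on.

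The function $B(q)=E\sqrt{G(Z)G(Z_q)}$ is even and increasing in $|q|$, by the Hermite expansion of $\sqrt G$. If $y$ is obtained from $x$ by flipping a fixed set of $k$ spins, then

$$\mathbb E\sqrt{\pi(y)/\pi(x)}=B(1-2k/N)^M.$$

**Lemma 2** (App. B.1). *There is $\delta_0>0$ such that, for $1\le k\le\delta_0N$,*

$$
B(1-2k/N)^M\le\big[C(k/N)^\theta\big]^k. \tag{2}
$$

### 3.2 A lower bound for every blind proposal

*Proof of (a).* Detailed balance bounds the acceptance probability by $\min(1,\pi(y)/\pi(x))\le\sqrt{\pi(y)/\pi(x)}$. By stationarity, the expected length of one step in the pseudometric $\min(d_H,N-d_H)$ is at most $\max_{k\le N/2}kB(1-2k/N)^M$.

Decrease $\delta_0$ so that $C\delta_0^\theta\le1/e$. For $k\le\delta_0N$, the term is at most $Ck^{1+\theta}e^{1-k}N^{-\theta}$. For larger $k$ it is exponentially small, by monotonicity of $B$. The expected length is thus $O(N^{-\theta})$, and Markov's inequality concludes. ∎

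In particular, the Metropolis chain accepts $O_P(tN^{-\theta})$ flips in $t$ steps.

### 3.3 The frozen phase

*Proof of (c).* By (2),

$$
\mathbb E\sum_{y:\,d_H(x,y)=k}\sqrt{\pi(y)/\pi(x)}\le\big[C(k/N)^{\theta-1}\big]^k.
$$

Choose $\delta\le\delta_0$ with $C\delta^{\theta-1}\le1/e$, and put $k_0=\lfloor\delta N\rfloor$. The right side, summed over $1\le k\le k_0$, tends to zero. By Markov's inequality, with high probability,

$$
\sum_{0<d_H(x,y)\le k_0}\frac{\pi(y)}{\pi(x)}=o(1),
\qquad
\sum_{d_H(x,y)=k_0}\frac{\pi(y)}{\pi(x)}\le e^{-k_0}.
$$

Invariance of $\pi$ gives $P_x(X_t=y)\le\pi(y)/\pi(x)$. To leave the ball of radius $k_0$, the chain must visit its boundary. Hence $P_x(X_t\ne x)\le o(1)+te^{-k_0}$. ∎

## 4 The mobile phase

We now assume $\theta<1$. A probability, or its event, is *rare* if it is $O(N^{-b})$ for some $b>0$, which may depend on the fixed parameters. It is *negligible* if this holds for every $b$. We fix a small $\varepsilon>0$; the constants $C$ do not depend on it. "Dyadic" means a power of two in $[1,2h]$.

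### 4.1 Regular configurations and the chain of accepted flips

Let $g(v)=G(2v/\sqrt N)$ and $u_\mu=g'(W^\mu)/g(W^\mu)$. For an increment $z\in\mathbb R^M$, set

$$
\Pi=\prod_\mu\frac{g(W^\mu+z^\mu)}{g(W^\mu)},\qquad
p(W,z)=\min(1,\Pi),\qquad
\Lambda(x)=\sum_i p(W,z_i).
$$

Write $\Pi=\Pi_{\le r}\Pi_{>r}$, splitting the constraints according to whether $d_\mu\le r$. Let $\bar p(W,m)$ be the mean of $p(W,z)$ for $z\sim\mathcal N(m,I)$.

Put $\omega(d)=1+\log(1/d)$ for $d<1$, and $\omega(d)=d^{-3}$ for $d\ge1$. A vector $W\in(-h,h)^M$ is *regular* if, for every dyadic $r$,

$$
\sum_\mu\omega(d_\mu)\le\varepsilon^2\log N,
\qquad
\Big|\sum_{1\le d_\mu\le r}d_\mu^{-2}-16\theta\log r\Big|\le\varepsilon^2\log N. \tag{3}
$$

A vector $m$ is *harmless* for $W$ if $\|m\|_\infty\le1/\log N$ and $|\sum_{1\le d_\mu\le r}m_\mu u_\mu|\le\varepsilon^2\log N$ for every dyadic $r$. By Cauchy–Schwarz, $-2W'/N$ is harmless for every regular $W$ and every $W'\in[-h,h]^M$.

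**Lemma 3** (App. B.2). *Let $W,W'$ be regular and let $m$ be harmless for both. Let $z\sim\mathcal N(m,\sigma^2I)$ with $1-1/\log N\le\sigma^2\le1$. Primes refer to $W'$. For dyadic $r$ and $\beta_1,\beta_2\in(0,1)$,*

$$
\log E\big[\Pi_{\le r}^{\beta_1}\Pi_{>r}^{\beta_2}\big]
=-4\theta\beta_1(1-\beta_1)\log r^2-4\theta\beta_2(1-\beta_2)\log\frac N{r^2}+O(\varepsilon^2\log N), \tag{4}
$$

$$
\log E\sqrt{\Pi_{\le r}\Pi'}
\le-\theta\log(r^2N)+C\sum_{1\le d_\mu\le r,\ d'_\mu\ge1}\frac1{d_\mu d'_\mu}+C\varepsilon^2\log N. \tag{5}
$$

*Moreover, $\bar p(W,m)\ge N^{-\theta-C\varepsilon}$.*

Partition the spins once and for all into blocks $J$ of size between $\log^4N$ and $2\log^4N$. Let $\bar z_J$ be the average of $z_j$ over $J$. A configuration $x$ is *regular* if $W$ is regular, every $\bar z_J$ is harmless for $W$, and

$$
\Lambda(x)\ge(1-1/\log N)\,N\,\bar p(W,-2W/N). \tag{6}
$$

A regular configuration has $\Lambda\ge N^{1-\theta-C\varepsilon}$.

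Deleting the rejected steps gives the *jump chain* $Y_0,Y_1,\dots$, which flips spin $i$ with probability $p(W,z_i)/\Lambda$. It is stationary and reversible under

$$\hat{\mathbb P}=\frac{\Lambda(Y_0)}{\mathbb E\Lambda}\,\mathbb P,$$

and we extend it to negative times.

**Lemma 4** (App. B.3).

1. *$\mathbb E\Lambda=N^{1-\theta+o(1)}$. Events that are rare, or negligible, under $\mathbb P$ remain so under $\hat{\mathbb P}$. Events that are rare under $\hat{\mathbb P}$ have $\mathbb P$-probability $o(1)$.*
2. *It is rare that $Y_0$ is not regular. There is $C_0$ such that $|\mathcal B_a(Y_0)|>C_0a^2$ is negligible, uniformly in $a\ge N^\varepsilon$.*
3. *Under $\hat{\mathbb P}$, outside a rare event, the jump out of $Y_0$ has $\Pi_{>r}\le N^{C\varepsilon}$ for every dyadic $r$.*

Our goal is the following statement, for every $s<1$.

> $\mathcal H(s)$: under $\hat{\mathbb P}$, it is rare that the spin flipped at a given jump is flipped again within the next $N^s$ jumps.

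### 4.2 Renewal of the boundary layer

Put $\eta=\log^{-2}N$. Within a stretch of the trajectory, a jump is a *repeat* if its spin was flipped earlier in that stretch. A jump is *bad* if it is a repeat or if it leaves a configuration that is not regular.

**Lemma 5** (App. C). *Fix $s<1$ and $\gamma>0$. For every sufficiently large fixed integer $L$, the following event is negligible under $\hat{\mathbb P}$, uniformly over dyadic $a\ge N^\varepsilon$ with $n=La^2\le2N^s$: at most $3\eta n$ of the first $n$ jumps are bad, and*

$$|\mathcal B_a(Y_0)\cap\mathcal B_a(Y_n)|\ge\gamma a^2.$$

This compares the two ends of one short stretch. We need more: the final layer must differ from the layers at all earlier times, which are correlated with the patterns.

Take $L$ to be a power of two. Cut a window of $n=La^2$ jumps into $k$ equal pieces, where $k$ is the power of two in $[\log^4N,2\log^4N)$. Let $f_i(y)$ be the probability, given the patterns, that spin $i$ is flipped during a piece started at $y$. Spin $i$ is *heavy* in that piece if $f_i(y)\ge\log^{-9}N$.

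The window is *good* if each of the following numbers is at most $\eta n$:

- its configurations that are not regular;
- its repeats;
- its pairs (piece, heavy spin flipped in that piece).

**Lemma 6.** *Assume $\mathcal H(s)$ for some $s<1$, and fix $\gamma>0$. There is $L$ such that, uniformly over dyadic $a\ge N^\varepsilon$ with $n=La^2\le N^s$, a window of $n$ jumps is good outside a rare event. Moreover, $\hat{\mathbb E}\,Q(Y_0)$ is negligible, where*

$$
Q(x)=\max_{|A|\le C_0a^2}P_x\big(\text{the window is good and }|A\cap\mathcal B_a(Y_n)|\ge\gamma a^2\big).
$$

*Proof.* By reversibility, $\hat{\mathbb E}\sum_if_i(Y_0)^2$ is the expected number of spins flipped both in the $n/k$ jumps before time zero and in the $n/k$ jumps after it. By $\mathcal H(s)$, this is at most $n/k$ times a rare probability. The expected number of heavy spins flipped in a piece is at most $\log^9N$ times larger. Repeats are controlled by $\mathcal H(s)$, and regularity by Lemma 4. Markov's inequality proves the first claim.

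Next, fix a set $S$ of at most $n$ spins. Let $V_j$ count the spins of $S$ that are flipped in piece $j$ and are not heavy there. Then $kV_j/n\in[0,1]$, and its conditional mean given the earlier pieces is at most $k\log^{-9}N$. Hence $E_x\exp(\sum_jkV_j/n)\le e$, and for every $x$,

$$
P_x\Big(\sum_jV_j>\eta n\Big)\le e^{1-\log^2N}. \tag{7}
$$

Now take a set $A$ attaining $Q(x)$, and run two independent windows from $x$. Condition both on the event defining $Q(x)$. By Cauchy–Schwarz, their final layers share on average at least $\gamma^2a^2/C_0$ elements of $A$. With $\gamma'=\gamma^2/(2C_0)$, they share at least $\gamma'a^2$ elements with conditional probability at least $\gamma'/C_0$. Therefore

$$
\frac{\gamma'}{C_0}Q(x)^2\le
P_x^{\otimes2}\big(\text{both windows are good},\ |\mathcal B_a(Y_n)\cap\mathcal B_a(Y'_n)|\ge\gamma'a^2\big). \tag{8}
$$

Apply (7) to the second window, with $S$ the set of spins flipped in the first. Outside a negligible event, two good windows flip at most $2\eta n$ common spins. Reversing the first window and appending the second then gives a stretch of $2n$ jumps, of which at most $6\eta n$ are bad.

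Under $\hat{\mathbb P}$, the glued stretch is a stationary trajectory. Lemma 5, applied with $\gamma'$ and $2L$, shows that the right side of (8) has negligible mean. ∎

### 4.3 Returns of a spin and the induction over scales

**Proposition 7.** *Suppose that $s=0$, or that $0<s<1$ and $\mathcal H(s)$ holds. Then $\mathcal H(s')$ holds for every $s'<1-\theta+\theta s$.*

*Proof.* We may assume $s'>s$. Take $L$ from Lemma 6 with $\gamma=\varepsilon^2$. Call a dyadic $a$ *admissible* if $a\ge N^\varepsilon$ and $La^2\le N^s$. When $s=0$, take $L=1$; there are then no admissible scales.

Let the jump $Y_{-1}\to Y_0$ flip spin $i$, in block $J$, and put $z=z_i(Y_0)$. Suppose that $i$ is next flipped by $Y_\ell\to Y_{\ell+1}$, where $0\le\ell\le N^{s'}$. Write $W,W'$ for the margin vectors of $Y_0,Y_\ell$.

We discard four rare events.

1. The configuration $Y_0$ or the increment $z$ violates a conclusion of Lemma 4(2)–(3). The lemma applies to $z$ by reversibility.
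2. The configuration $Y_\ell$ is not regular, or the window of $La^2$ jumps ending there is not good for some admissible $a$. The map sending a jump to the next flip of the same spin is injective. By stationarity, this event is therefore no more likely than the same event at a fixed jump.
3. Another spin of $J$ is flipped between $Y_0$ and $Y_\ell$. The spins are exchangeable, so this has probability $O(N^{s'-1}\log^4N)$.
4. Events 1 and 2 fail, but $|\mathcal B_a(Y_0)\cap\mathcal B_a(Y_\ell)|\ge\varepsilon^2a^2$ for some admissible $a$ with $La^2\le\ell$. For each value of $\ell$ and $a$, apply the Markov property at time $\ell-La^2$ and Lemma 6, with $A=\mathcal B_a(Y_0)$. A union bound shows that this event is negligible.

We claim that the remaining probability of a return at a given $\ell$ is at most

$$
N^{\theta-1+C\varepsilon}\min(\ell+1,N^s)^{-\theta}. \tag{9}
$$

If no admissible $a$ has $La^2\le\ell$, then $\min(\ell,N^s)\le4LN^{2\varepsilon}$. In that case (9) follows from $1/\Lambda(Y_\ell)\le N^{\theta-1+C\varepsilon}$. Otherwise, let $r$ be the largest such scale.

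*The two layers are almost orthogonal.* We bound the sum in (5). Terms with $d_\mu/d'_\mu\notin[\varepsilon,1/\varepsilon]$ are at most $\varepsilon(d_\mu^{-2}+d_\mu'^{-2})$. By (3), they total $O(\varepsilon\log N)$. Group the other terms by the smallest dyadic $a\ge\max(d_\mu,d'_\mu)$.

- For $N^\varepsilon\le a\le r$, there are at most $\varepsilon^2a^2$ terms, each at most $4/(\varepsilon a^2)$.
- For $a<N^\varepsilon$, use $2/(d_\mu d'_\mu)\le d_\mu^{-2}+d_\mu'^{-2}$ and (3).
- For $a>r$, we have $\varepsilon r\le d_\mu\le r<d'_\mu$. Bound the term by $d_\mu^{-2}$ and use (3).

Each case totals $O(\varepsilon\log N)$.

*Integrating out the column.* Relative to $\mathbb P$, the pair $(Y_0,i)$ has weight $p(W,z)/\mathbb E\Lambda$. A trajectory that avoids $J$ is no more likely than it is for the jump chain with $J$ frozen, because freezing $J$ only decreases the denominators $\Lambda$.

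The chain with $J$ frozen depends only on $Y_0$, $W$ and the columns outside $J$. These data determine $\bar z_J$. Given them and that chain's trajectory,

$$z\sim\mathcal N\big(\bar z_J,(1-1/|J|)I\big).$$

The vector $\bar z_J$ is the same at $Y_0$ and $Y_\ell$, so it is harmless for both $W$ and $W'$. The final flip has probability at most $N^{\theta-1+C\varepsilon}p(W',z)$. Since event 1 fails,

$$p(W,z)\,p(W',z)\le N^{C\varepsilon}\sqrt{\Pi_{\le r}\Pi'}.$$

Summing over $i$ and applying (5) bounds the probability by

$$
\frac{N}{\mathbb E\Lambda}\;N^{\theta-1+C\varepsilon}\,(r^2N)^{-\theta}.
$$

As $4Lr^2>\min(\ell,N^s)$, this proves (9).

The sum of (9) over $\ell\le N^{s'}$ is $O(N^{s'-\theta s+\theta-1+C\varepsilon})$. This is rare once $\varepsilon$ is small enough. ∎

*Proof of (b).* The iterates of $s\mapsto1-\theta+\theta s$, started at zero, tend to one. Hence $\mathcal H(s')$ holds for every $s'<1$.

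Apply Markov's inequality to the number of repeats in initial stretches whose lengths are powers of two. Outside a rare event, for all $n\le N^{s'}/2$, at most $n/4$ of the first $n$ jumps are repeats. Thus $n/2\le d_H(Y_0,Y_n)\le n$.

Under $\hat{\mathbb P}$, the mean number of Metropolis steps per jump is $\hat{\mathbb E}[N/\Lambda]\le N/\mathbb E\Lambda=N^{\theta+o(1)}$. For each $\delta>0$, at least $N^{s-\delta}$ jumps therefore occur by time $N^{s+\theta}$, outside a rare event. Lemma 4(1) transfers these statements to $\mathbb P$.

Sec. 3.2 bounds the number of jumps by time $t$ by $O_P(tN^{-\theta})$. Taking $s'>s$ proves the claim about the distance. The same two bounds give the hitting time. ∎

## 5 Consequences for the simulations

The annealing protocol of [1] lowers $\kappa$ each time the overlap falls below $0.05$, and it stops if this takes more than $1500N$ steps. For the simulated weight, (1) gives $\theta/\alpha\approx2.71$, $1.06$ and $0.5$ at $\kappa=0.5$, $0.75$ and $1$.

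In equilibrium and for $\alpha<\alpha_2$, the decorrelation time per spin grows at least as $N^\theta$. For example, $\alpha=1/2$ and $\kappa=1$ require at least order $N^{5/4}$ steps. Any cutoff proportional to $N$ is eventually exceeded at every such density, whether or not the core of the cluster is stable. The point where such a protocol stops is therefore not, by itself, evidence of a transition.

Parts (b) and (c) do identify a transition, at $\theta=1$. As $\kappa\to0$, it lies at $\alpha\sim\frac43\kappa^2$ for the simulated weight. For the exact edge weight, $\tilde\lambda\sim\pi^2/(4\kappa^2)$ places it at $\alpha\sim\frac{16}{\pi^2}\kappa^2$.

Two limits of this comparison should be kept in mind. Annealed runs are not exactly in equilibrium. Also, the instability predicted in [1] concerns distances of order $N$, and the theorem does not exclude a further barrier there.

## 6 Conclusion

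A weight that vanishes linearly at the wall makes every scale of the boundary layer contribute equally to the cost of a flip. For an equilibrium start and $\alpha<\alpha_2$, this rules out linear-time decorrelation for every blind chain. For the Metropolis chain, the slowdown is $N^{\theta+o(1)}$ on all polynomial scales below $N$ when $\theta<1$, and the chain freezes when $\theta>1$.

A linear-time blind chain must therefore target a different measure. The weight tested in the last appendix of [1] vanishes quadratically, so our lower bound does not apply to it. The case $\theta=1$, the time needed to reach distances of order $N$, and starts far from equilibrium remain open.

## Appendix A. Computing the free energy

We prove Lemma 1 under the true law, adding one pattern at a time as in [5].

Let $Z_j=2^{-N}\sum_x\prod_{\mu\le j}G(w^\mu)$. Write $\langle\cdot\rangle_j$ for the corresponding Gibbs average, and $R$ for the overlap of two independent samples. Choose $b>0$ with $\alpha\log\Gamma\le(1-2b)\mathcal I$. Then

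$$V_j=Z_j^2\big\langle\Gamma(R)^{M-j}e^{bN\mathcal I(R)}\big\rangle_j$$

is a nonnegative martingale. For two uniform configurations, $P(N\mathcal I(R)\ge t)\le2e^{-t}$. Hence $E\mathcal Z^2\le V_0\le2/b$. Since $\Gamma\ge1$, Jensen's inequality gives

$$
\langle R^2\rangle_j\le\frac2{bN}\log\frac{V_j}{Z_j^2}. \tag{10}
$$

Put $e_j=Z_{j+1}/Z_j-1$. Given the first $j$ patterns, it has mean zero and variance at most $\chi\langle R^2\rangle_j$. As a function of the new pattern, its Lipschitz constant is at most

$$C\|\langle xx^{\mathsf T}\rangle_j/N\|_{\rm op}^{1/2}\le C\langle R^2\rangle_j^{1/4}.$$

Fix $K$. Let $\tau$ be the first $j\le M$ at which $V_j>K$, or $Z_j<1/N$, or $e_{j-1}<-1/2$, with $\tau=\infty$ if there is none. The first cause has probability at most $2/(bK)$. The third has probability $o(1)$, by (10) and Gaussian concentration.

Set $U_j=\sum_{i<j\wedge\tau}(e_i^2-e_i)$ and $v_j=E\sum_{i<j\wedge\tau}e_i^2$. Then $E|U_j|\le v_j+\sqrt{v_j}$. As long as the third cause has not occurred, $-\log Z_{j\wedge\tau}\le U_j$. Thus (10) yields

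$$v_{j+1}-v_j\le C_K(1+v_j)/N.$$

It follows that $E|U_M|$ is bounded, so the second cause also has probability $o(1)$. Hence $-\log\mathcal Z\le U_M$ with probability at least $1-2/(bK)-o(1)$. Since $K$ is arbitrary, $1/\mathcal Z=O_P(1)$. ∎

## Appendix B. Computation steps for the static estimates

### B.1 Proof of Lemma 2

Put $\delta=k/N$ and $q=1-2\delta$. Write $Z,Z_q=\sqrt{1-\delta}\,U\pm\sqrt\delta\,V$, with $U,V$ independent standard Gaussians. Let $y=\kappa-\sqrt{1-\delta}\,|U|$ and $t=\sqrt\delta\,|V|$.

Near zero, $y$ has density $2\varphi(\kappa)(1+O(y+\delta))$. For a small constant $y_0$ and $t\le y\le y_0$,

$$
\big(\sqrt{G(Z)}-\sqrt{G(Z_q)}\big)^2
\ge(1-Cy)|G'(\kappa)|\big(\sqrt{y+t}-\sqrt{y-t}\big)^2
\ge(1-Cy)|G'(\kappa)|\frac{t^2}{y}.
$$

The mean of the left side is $2(1-B(q))$. Integrating over $y$ and then over $V$ gives

$$1-B(q)\ge(\theta/\alpha)\,\delta\log(1/\delta)-C\delta.$$

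Raising $B(q)$ to the power $M$ proves (2). ∎

### B.2 Proof of Lemma 3

Consider one constraint, at distance $d$ from the wall, and let $\rho=g(W+z)/g(W)$. The form of $G$ gives

$$
u=-\frac{\operatorname{sgn}W}{d}+O(1/h),\qquad
(\log g)''=-d^{-2}+O(h^{-2}),\qquad
(\log g)'''=O(d^{-3}).
$$

It also gives $\rho\le1+C|z|/d$.

Suppose $d_*=\min(d,d')\ge1$ and $\beta,\beta'\in[0,1]$. Expand $\rho^\beta\rho'^{\beta'}$ to second order on $|z|\le d_*/2$, and use the Gaussian tail elsewhere. The mean is bounded away from zero, so we may take its logarithm:

$$
\begin{aligned}
\log E[\rho^\beta\rho'^{\beta'}]
={}&m(\beta u+\beta'u')-\frac{\beta(1-\beta)}{2d^2}-\frac{\beta'(1-\beta')}{2d'^2}+\beta\beta'uu'\\
&+O\Big(d_*^{-3}+\frac1{hd_*}+\frac{d_*^{-2}}{\log N}\Big).
\end{aligned}
$$

If $d_*<1$, the left side is at most $C(\omega(d)+\omega(d'))$. If $d<1$, we also have $E\rho^\beta\ge c$, because a short step away from the wall has $\rho\ge1$.

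Now sum over the constraints. For (4), take $W'=W$ and $\beta'=0$. For (5), take $\beta=\frac12\mathbf 1_{d\le r}$ and $\beta'=\frac12$. The terms containing $m$ are controlled by harmlessness, and the main terms by (3).

By Cauchy–Schwarz, $\sum_{d_\mu\ge1}1/(hd_\mu)=O(\sqrt{\log N})$. There are $O(\varepsilon^2\log N)$ constraints with $d_*<1$, and omitting each changes the main sums by $O(1)$. All errors therefore total $O(\varepsilon^2\log N)$.

Finally, (4) shows that for a large constant $C_1$,

$$
E\big[\Pi^{1/2};\,|\log\Pi|>C_1\varepsilon\log N\big]
\le N^{-C_1\varepsilon^2}\big(E\Pi^{1/2+\varepsilon}+E\Pi^{1/2-\varepsilon}\big)
\le\tfrac12E\Pi^{1/2}.
$$

On the complementary event, $p\ge N^{-C_1\varepsilon/2}\Pi^{1/2}$. This gives the lower bound on $\bar p$. ∎

### B.3 Proof of Lemma 4

*Regularity under $\mathbb P$.* The distances $d_\mu$ are independent. Their total intensity at $d\in(0,h]$ is

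$$16\theta d\,\big(1+O(d/h+1/N)\big).$$

Hence $\mathbb E\exp\sum_\mu\omega(d_\mu)\le C$. The sum $\sum_{1\le d_\mu\le r}d_\mu^{-2}$ has mean $16\theta\log r+O(1)$, bounded variance, and terms at most one. By Markov's and Bernstein's inequalities, the failure of (3) is rare. The bound on $|\mathcal B_a|$ is a binomial tail estimate.

Condition on a regular $W$ and put $m=-2W/N$. Then $\bar z_J\sim\mathcal N(m,(1/|J|-1/N)I)$, so every $\bar z_J$ is harmless outside a negligible event.

Relative to independent $\mathcal N(m,I)$ vectors, any $k<N$ of the $z_j$ have density

$$
D_k=\Big(1-\frac kN\Big)^{-M/2}\exp\Big(-\frac{\|\sum_j(z_j-m)\|^2}{2(N-k)}\Big). \tag{11}
$$

For $k=1,2$, chi-square concentration gives $D_k=1+O(N^{-1/3})$ outside an event negligible under both laws. So $\Lambda$ has conditional mean $N\bar p\,(1+O(N^{-1/3}))$ and relative variance $O(N^{-1/3}+1/(N\bar p))$. By Chebyshev's inequality, the failure of (6) is rare.

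*Comparison of the two laws.* Since $\varepsilon$ is arbitrary, regularity gives $\mathbb E\Lambda\ge N^{1-\theta-o(1)}$. Lemma 2 gives $\mathbb E\Lambda\le CN^{1-\theta}$. For $i\ne j$, let $x^i,x^j$ be the corresponding neighbours of $x$. Then

$$
\mathbb E[p(W,z_i)p(W,z_j)]
\le\mathbb E\frac{\sqrt{\pi(x^i)\pi(x^j)}}{\pi(x)}
\le B(1-4/N)^M\le CN^{-2\theta}.
$$

Thus $\mathbb E\Lambda^2\le CN^{2-2\theta}$, and $\hat{\mathbb P}(\mathcal E)\le N^{o(1)}\mathbb P(\mathcal E)^{1/2}$ for every event $\mathcal E$.

Conversely, $\mathbb P(\mathcal E)\le o(1)+N^{C\varepsilon'}\hat{\mathbb P}(\mathcal E)$ for every small $\varepsilon'>0$, by regularity with parameter $\varepsilon'$. This proves parts 1 and 2.

*Part 3.* For regular $W$ and $z\sim\mathcal N(m,(1-1/N)I)$, (4) gives

$$
E\big[p(W,z);\,\Pi_{>r}>N^{C_1\varepsilon}\big]
\le N^{-C_1\varepsilon^2}E\big[\Pi_{\le r}^{1/2}\Pi_{>r}^{1/2+\varepsilon}\big]
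\le N^{-\theta-\varepsilon^2}
$$

if $C_1$ is large. Multiply by $N/\mathbb E\Lambda$ and sum over $r$. ∎

## Appendix C. Computation steps for the renewal of the layer

We prove Lemma 5. Throughout, $L$ is fixed, so $o(n)=o(a^2)$.

### C.1 Negligible events

Chi-square tails and union bounds give the following under the true law, outside a negligible event. All entries of $\xi$ are at most $\log N$ in absolute value. For every $v\in\{0,\pm1\}^N$ with $k\le n$ nonzero entries, and every set $A$ of constraints,

$$
\|\xi v\|^2\ge(1-1/\log N)\,kM,
\qquad
\|(\xi v)_A\|^2\le k(k+|A|)\log^{3/2}N. \tag{12}
$$

The exceptional event remains negligible under $\mathbb P$, by Lemma 1 and Cauchy–Schwarz. It is then negligible under $\hat{\mathbb P}$ as well.

Write $W_t$ for the margin vector of $Y_t$. We may also assume that

$$
|W_t^\mu-W_0^\mu|\le h/2\qquad\text{for all }\mu\text{ and all }t\le n. \tag{13}
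$$

To see this, we use the forward–backward decomposition of [16]. Fix the patterns, let $f=W^\mu$, and let $P$ be the jump kernel. Up to two single increments, $2(f(Y_t)-f(Y_0))$ equals

$$
\sum_{j=1}^{t-1}\big(f(Y_{j+1})-Pf(Y_j)\big)-\sum_{j=1}^{t-1}\big(f(Y_{j-1})-Pf(Y_j)\big).
$$

The first sum is a forward martingale and the second a backward martingale. Their increments are at most $2\log N$, so Azuma's inequality shows that the failure of (13) is negligible.

Finally, we may assume that $A=\mathcal B_a(Y_0)$ has at most $C_0a^2$ elements. Let $\mathcal E$ be the event of Lemma 5 together with these assumptions. Since $\hat{\mathbb P}\le N\,\mathbb P$, it suffices to bound $\mathbb P(\mathcal E)$. We condition on $Y_0$ and $W_0$, put $m=-2W_0/N$, and write $z_i=z_i(Y_0)$.

### C.2 Summing over trajectories

Let $i_1,\dots,i_n$ be the flipped spins and let $T$ be the set of bad jumps.

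By (12), the vector $-2W_t/N$ is within a polynomially small Euclidean distance of $m$. The two corresponding Gaussian densities therefore have ratio $1+o(1)$ outside a negligible set. For regular $W_t$, both values of $\bar p$ are at least $1/N$. By (6), a jump $t\notin T$ thus has probability at most

$$
(1+o(1))\,\frac{p(W_{t-1},z_{i_t})}{N\,\bar p(W_{t-1},m)}. \tag{14}
$$

We bound the probability of each bad jump by one.

For $\mu\in A$, let $y_t^\mu=-\operatorname{sgn}(W_0^\mu)\,z_{i_t}^\mu$. For $t\notin T$, this is the increment away from the wall. We claim that $\mathcal E$ implies the following event $\mathcal F$: for at least $\gamma a^2/2$ constraints $\mu\in A$,

$$
\sum_{t>n-ja^2,\ t\notin T}y_t^\mu\le2a\qquad\text{for all }j=1,\dots,L. \tag{15}
$$

Indeed, by (13) the margins of the constraints in $A$ keep their signs. If such a constraint ends within $a$ of the wall, its distance to the wall has grown by at most $a$ since any earlier time.

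It remains to remove the bad jumps. Their total contribution after a given time is $\xi v$, where $v$ has at most $3\eta n$ nonzero entries. These entries are $\pm1$, because the flips of one spin alternate in sign and all except possibly the first are bad. By (12), $\|(\xi v)_A\|^2=o(a^4)$. So only $o(a^2)$ constraints receive a contribution larger than $a$, which proves the claim.

The bound (14) and the event $\mathcal F$ involve only the $k\le n$ columns used by the trajectory. On $\mathcal E$, (12) and $\|m\|=O(1)$ show that their density (11) is at most $e^{o(n)}$.

There are at most $N^n(n+1)^{3\eta n}$ choices of the sequence and of $T$, while (14) supplies a factor $N^{-(n-|T|)}$. Since $\eta\log N\to0$,

$$
\mathbb P(\mathcal E\mid Y_0,W_0)\le e^{o(n)}\max_{T,(i_t)}
E\Big[\mathbf 1_{\mathcal F}\prod_{t\notin T}\frac{\mathbf 1_t\;p(W_{t-1},z_{i_t})}{\bar p(W_{t-1},m)}\Big]. \tag{16}
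$$

The columns on the right are now independent $\mathcal N(m,I)$ vectors, and $i_t$ is a new index whenever $t\notin T$. The indicator $\mathbf 1_t$ requires that $W_{t-1}$ be regular and satisfy (13).

### C.3 The Metropolis rule pushes away from the wall

Harris's inequality [15] states that an increasing and a decreasing bounded function of independent real variables are nonpositively correlated.

Fix $t\notin T$ and a past with $\mathbf 1_t=1$. In the definition of $p$, replace $g(W^\mu+z^\mu)$ by $g(0)$ whenever $\mu\in A$ and the step crosses the origin. Call the result $p^+$. Then $p^+\ge p$, and $p^+$ is increasing in $y_t$. Crossing the origin requires a step of at least $h/4$, so $Ep^+\le(1+o(1))\bar p$. For every decreasing function $\psi$ with values in $[0,1]$, Harris's inequality gives

$$E[p\,\psi(y_t)]\le(1+o(1))\,\bar p\;E\psi(y_t).$$

The event $\mathcal F$ is decreasing in all the $y_t$. So is its conditional probability given any initial segment of them. Applying the last inequality backwards in time bounds the expectation in (16) by $e^{o(n)}P(\mathcal F)$.

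Under this last law the constraints are independent. Each group of $a^2$ consecutive jumps contains $o(a^2)$ bad ones, and the accumulated means are $O(n/\sqrt N)=o(a)$. The probability of (15) for one constraint therefore tends to $q_L$, the probability that a standard Gaussian random walk stays below $2$ for $L$ steps.

Since $q_L\to0$ as $L\to\infty$, for all large $L$ we obtain

$$P(\mathcal F)\le2^{C_0a^2}(2q_L)^{\gamma a^2/2}\le e^{-2a^2}.$$

Thus $\mathbb P(\mathcal E)\le e^{-a^2}$, which is negligible because $a\ge N^\varepsilon$. ∎
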